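# Almost tight running times for scheduling unit jobs with block-type conflict graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider makespan minimization for $n$ unit time jobs whose conflict graph is a block graph, and we ask how much faster the algorithms of Furmańczyk, Pikies, Sokołowska and Turowski can be made. All our lower bounds assume the Exponential Time Hypothesis.

For $m$ identical machines we decide whether makespan $k$ is attainable in time $2^{O(\sqrt k)}n^{O(1)}$, in place of $O(n^2k^3m^{7k+8})$. We find an optimal schedule in time $2^{O(n^{1/3})}$. We find a $(1+\varepsilon)$-approximate one in time $2^{O(\sqrt{\varepsilon^{-1}\log\varepsilon^{-1}})}n^{O(1)}$, in place of $n^{O(1/\varepsilon)}$. None of the three exponents $1/2$, $1/3$, $1/2$ can be lowered.

Uniform machines are harder. An optimal schedule can be found in time $2^{O(\sqrt n)}$ but not in time $2^{o(\sqrt n/\log n)}$, and no approximation scheme runs in time $2^{o(\varepsilon^{-1}/\log\varepsilon^{-1})}n^{O(1)}$. Finally, for uniform machines and at most $k$ cut-vertices we replace the running time $m^kn^{O(1)}$ by $2^{O(k\log k)}n^{O(1)}$, and we exclude $2^{o(k)}n^{O(1)}$.

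---

Suppose that a large hospital orders an audit in which every employee is interviewed once, using the same questionnaire. The staff work in teams, and a member of one team may head other teams further down. To keep the answers from being compared, no auditor may meet two people from the same team. How much computation is needed to plan the shortest audit, if:

1. the auditors are equally fast and each has time for only a few interviews,
2. we accept a plan that is slightly longer than the best one,
3. the auditors work at different paces,
4. only a few employees belong to more than one team?

Formally, we are given $m$ machines and a *conflict graph* $G=(V,E)$ whose $n$ vertices are unit time jobs. A *schedule* is a proper coloring of $G$ by the machines. A machine of speed $s_i\in\mathbb N^+$ that receives $x_i$ jobs finishes at time $x_i/s_i$, and the *makespan* $C_{\max}$ is the latest finishing time. The machines are *identical* ($P$) if all speeds equal $1$, and *uniform* ($Q$) in general. A proper coloring is *equitable* if the sizes of its classes differ by at most one.

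Throughout, $G$ is a *block graph*, meaning that each of its $2$-connected components is complete. Its maximal cliques are the *blocks*. A vertex in two or more blocks is a *cut-vertex*, and any other vertex is *simplicial*. We write $cut(G)$ for the number of cut-vertices, and $t^+$ for $\max\{t,0\}$. We assume that $2\le m\le n$ and that no block has more than $m$ vertices. Otherwise the instance is trivial or infeasible, or its slowest machines can be dropped.

We use the Exponential Time Hypothesis (ETH) through the following consequence: 3-SAT with $N$ clauses cannot be solved in time $2^{o(N)}$ (Impagliazzo et al., 2001).

## 1 Previous work and our results

Scheduling with a conflict graph was developed by Bodlaender et al. (1994). For unit jobs on identical machines the problem is polynomial on forests (Baker and Coffman, 1996) and NP-hard on interval graphs (Bodlaender and Jansen, 1995). Gomes et al. (2019) proved it hard on block graphs by a reduction from bin packing to equitable coloring. Furmańczyk and Mkrtchyan (2020) showed that equitable coloring of block graphs is fixed-parameter tractable in the number of cut-vertices.

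Our starting point is the work of Furmańczyk et al. (2022). For unit jobs on identical machines they gave an algorithm deciding whether $C_{\max}\le k$, and a PTAS. For uniform machines they gave an exact algorithm for graphs with $cut(G)\le k$. In all three, the degree of the polynomial grows linearly with $k$ or $1/\varepsilon$. They also proved a bound that we shall use.

**Fact 1.1** (Furmańczyk et al., 2022). *For unit jobs on $m\ge2$ identical machines, with a block conflict graph whose blocks have at most $m$ vertices, a greedy algorithm finds in polynomial time a schedule of makespan at most $\lceil n/(m-1)\rceil$.*

For jobs of arbitrary sizes without conflicts, Chen et al. (2018) showed under ETH that no approximation scheme for $P||C_{\max}$ runs in time $2^{O((1/\varepsilon)^{1-\delta})}+n^{O(1)}$, for any $\delta>0$. Schemes for strongly NP-hard problems that are subexponential in $1/\varepsilon$ are rare. Chen et al. (2022) obtained one for $\ell_q$-norm load balancing and reported knowing no earlier example. Unit jobs with block conflict graphs turn out to be such an example for the makespan objective.

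Table 1 summarizes our results.

| Problem (block graph, $p_j=1$) | Furmańczyk et al. (2022) | This paper | Impossible under ETH |
|---|---|---|---|
| $P$, deciding $C_{\max}\le k$ | $m^{7k}$ | $2^{O(\sqrt k)}$, Thm 2.5 | $2^{O(k^{1/2-\delta})}$, Thm 2.8 |
| $P$, exact | | $2^{O(n^{1/3})}$, Thm 2.5 | $2^{O(n^{1/3-\delta})}$, Thm 2.8 |
| $P$, ratio $1+\varepsilon$ | $n^{O(1/\varepsilon)}$ | $2^{O(\sqrt{\varepsilon^{-1}\log\varepsilon^{-1}})}$, Thm 2.6 | $2^{O((1/\varepsilon)^{1/2-\delta})}$, Thm 2.8 |
| $Q$, exact | | $2^{O(\sqrt n)}$, Thm 3.1 | $2^{o(\sqrt n/\log n)}$, Thm 3.5 |
| $Q$, ratio $1+\varepsilon$ | | | $2^{o(\varepsilon^{-1}/\log\varepsilon^{-1})}$, Thm 3.5 |
| $Q$, $cut(G)\le k$, exact | $m^{k}$ | $2^{O(k\log k)}$, Thm 3.7 | $2^{o(k)}$, Thm 2.8 |

*Table 1. Running times, up to factors $n^{O(1)}$. Here $\delta>0$ is any constant.*

Section 2 treats identical machines. Like Furmańczyk et al. (2022), we combine colorings of parts of $G$ and remember only their *patterns*, that is, the multisets of class sizes with some boundary information. The new ingredient is Lemma 2.2. It gives a solution whose total imbalance, over any family of disjoint parts, is $O(k)$, however large $m$ is. A pattern is then essentially a pair of partitions of integers of size $O(k)$. The lower bounds of that section are a short combination of the reductions of Chen et al. (2018) and Gomes et al. (2019). Our algorithms show that this combination gives the true exponents.

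Section 3 treats uniform machines. A new reduction shows that the three running times of Section 2 do not carry over. It uses the speeds to tie each cut-vertex to an interval of machines, and routes a whole formula through six blocks. We then remove $k$ from the exponent of $m$ in the algorithm for $k$ cut-vertices.

We make no attempt to optimize the polynomial factors, which are large.

## 2 Identical machines

### 2.1 Decomposing the conflict graph

Choose a root vertex in each component of $G$. In a block with at least two vertices, the vertex closest to the root is the *parent* of the others, and the others form a *group*. Each root is a group by itself. The groups partition $V$ into cliques, and every edge either lies in a group or joins a vertex to its parent. For $U\subseteq V$, let $D(U)$ consist of $U$ and all its descendants.

We define a list $L(v)$ recursively. For each group of children of $v$ in turn, write its vertices $u_1,\dots,u_q$, followed by $L(u_1),\dots,L(u_q)$. Order $V$ by writing $r,L(r)$ for each root $r$. An *interval* is a set of consecutive vertices in this order. Every group is an interval.

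**Lemma 2.1.** *In polynomial time one can find a binary tree of subsets of $V$, called clusters, with root $V$ and singleton leaves, in which every inner cluster is the disjoint union of its two children, and:*

*(a) every cluster is a union of at most four intervals;*

*(b) the vertices of a cluster have at most four different neighborhoods outside it;*

*(c) a cluster at depth at least $3j$ has at most $(2/3)^jn$ vertices.*

*Proof.* Call the following sets *basic*:

- $\{v\}\cup D(Q_1)\cup\dots\cup D(Q_j)$, where $Q_1,\dots,Q_j$ are the first $j\ge0$ groups of children of $v$;
- $D(\{u_1,\dots,u_j\})$, where $u_1,\dots,u_j$ are the first $j\ge1$ vertices of a group;
- the union of the first $j\ge1$ components.

A basic set with at least two vertices splits into two basic sets by removing its last constituent. Thus the basic sets form a binary tree with root $V$. Each basic set $X$ is a union of at most two intervals. Moreover, all vertices of $X$ that have a neighbor outside $X$ have the same neighbors outside $X$.

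Our clusters are basic sets and differences $X\setminus Y$ of nested basic sets, so (a) holds. A vertex of $X\setminus Y$ has one of two possible neighborhoods outside $X$, and one of two possible neighborhoods in $Y$. This gives (b).

For (c) we balance the tree in the usual way (cf. Brent, 1974). Consider a cluster with $s\ge2$ vertices.

If it is a basic set $X$, descend from $X$ to the larger child until reaching a set $Y$ with $|Y|\le 2s/3$. Then $|Y|>s/3$, and we split $X$ into $Y$ and $X\setminus Y$.

If it is $X\setminus Y$, let $X=X_0\supset\dots\supset X_h=Y$ be the path of basic sets. Take the largest $j$ with $|X\setminus X_j|\le s/2$, so that $|X_{j+1}\setminus Y|<s/2$. Split the cluster into $X\setminus X_j$ and $X_j\setminus Y$. Split the latter into $X_{j+1}\setminus Y$ and the basic set $X_j\setminus X_{j+1}$. Split this basic set as in the first case, unless it is a singleton. Splits with an empty part are skipped.

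In both cases, after at most three levels all parts have at most $2s/3$ vertices, and we recurse on them. ∎

### 2.2 Balanced colorings

The *roughness* of an integer vector or multiset $y$ is
$$R(y)=\min_{a\in\mathbb Z}\ \sum_i\big(|y_i-a|-16\big)^+ .$$
Given an $m$-coloring and a set $C\subseteq V$, let $x^C_i$ be the number of vertices of color $i$ in $C$.

**Lemma 2.2.** *If $G$ has an equitable $m$-coloring, then it has one such that every family $\mathcal C$ of pairwise disjoint clusters satisfies*
$$\sum_{C\in\mathcal C}R(x^C)\le \frac{16n}{m}.$$

*Proof.* Let $Q_1,\dots,Q_T$ be all the groups in order, and let $x^t$ count the colors in $Q_1\cup\dots\cup Q_t$. Choose an equitable coloring that minimizes $\Phi=\sum_t\|x^t\|_2^2$. Let $b_{ij}$ be the number of parent–child edges whose ends have colors $i$ and $j$. Every vertex has at most one parent, so $\sum_{i<j}b_{ij}\le n$.

Fix $i\ne j$ and put $d_t=x^t_i-x^t_j$. Then $d_0=0$ and $|d_T|\le1$. As $Q_t$ is a clique, $d_t-d_{t-1}\in\{-1,0,1\}$. Call $t$ an *up-step* or a *down-step* if this difference is $1$ or $-1$, respectively. At a step $t$, exactly one vertex of $Q_t$ has a color in $\{i,j\}$. The step is *free* if this vertex has no neighbor of the other color. Otherwise such a neighbor is its parent or its child. Hence at most $2b_{ij}$ steps are not free.

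An *excursion* is a maximal run of indices $p,\dots,q$ on which $d_t\ge2$. Its steps are the steps among $p,\dots,q+1$. Note that $d_{p-1}=d_{q+1}=1$.

We claim that within an excursion no free up-step $t$ precedes a free down-step $t'$. Otherwise, exchange the colors of their two vertices. The coloring stays proper, and the class sizes do not change. For $t\le\tau<t'$ the value $\|x^\tau\|_2^2$ decreases by $2(d_\tau-1)>0$. The other terms of $\Phi$ are unchanged, contradicting minimality.

So the excursion can be cut into a first part with no free up-step and a second part with no free down-step. At the cut we have $d_t\ge1$. Therefore the first part has no more down-steps than up-steps, and the second has no more up-steps than down-steps. It follows that at least half of the steps of the excursion are not free.

The same holds for maximal runs with $d_t\le-2$, by exchanging $i$ and $j$. Call the steps of excursions of either kind *outer*. No step belongs to two excursions, so there are at most $4b_{ij}$ outer steps.

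Let $\bar d_t$ be the point of $[-1,1]$ nearest to $d_t$. The value $d_t-\bar d_t$ changes only at outer steps. Thus, over a run of whole groups, $d_t$ changes by at most $2$ plus the number of outer steps in the run. An interval consists of such a run and at most two partial groups, each of which contributes at most $1$. By Lemma 2.1(a), $|x^C_i-x^C_j|$ is at most $16$ plus the number of outer steps $t$ with $Q_t\subseteq C$. Consequently,
$$\sum_{C\in\mathcal C}\ \sum_{i<j}\big(|x^C_i-x^C_j|-16\big)^+\le4\sum_{i<j}b_{ij}\le4n .$$

Finally, let $a$ be a median entry of a vector $y\in\mathbb Z^m$. For every $i$ there are at least $m/2$ indices $j$ with $|y_i-y_j|\ge|y_i-a|$. Hence $R(y)\le\frac4m\sum_{i<j}(|y_i-y_j|-16)^+$, and the lemma follows. ∎

### 2.3 Merging the patterns

Let $K$ be a positive integer. A multiset of at most $m$ integers from $\{0,\dots,n\}$ is *$K$-coarse* if it is obtained by multiplying an integer multiset of roughness at most $K$ by a positive integer. Submultisets of a $K$-coarse multiset are $K$-coarse. Put
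$$\mu(K)=\min\{K^{1/2},(mK)^{1/3}\}.$$

**Lemma 2.3.** *(a) There are $2^{O(\mu(K))}n^{O(1)}$ $K$-coarse multisets, and they can be listed within the same time bound.*

*(b) For every $y\in\{0,\dots,n\}^m$ there is a $K$-coarse $z$ with $0\le y_i-z_i\le R(y)/K$ for all $i$. If $R(y)\le K$, we may take $z=y$.*

*Proof.* (a) The multiplier and the center $a$ can be taken from $\{0,\dots,n\}$. Given these, the multiset is determined by the multiplicities of $a-16,\dots,a+16$ and by two integer partitions, which list the excesses above and below this range. Each partition has sum at most $K$ and at most $m$ parts.

Let $\Pi$ be the number of such partitions. The standard generating function estimate gives, for every $\theta>0$,
$$\ln\Pi\le\theta K+\sum_{j=1}^m g(\theta j),\qquad g(t)=-\ln(1-e^{-t}).$$
The function $g$ is decreasing and has integral $\pi^2/6$ over $(0,\infty)$. So $\theta=K^{-1/2}$ gives $\ln\Pi\le3\sqrt K$. Also $g(t)\le\ln(1+1/t)\le t^{-1/2}$, so the sum is at most $2\sqrt{m/\theta}$. Taking $\theta=(m/K^2)^{1/3}$ gives $\ln\Pi\le3(mK)^{1/3}$.

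(b) Suppose that $R(y)>K$, and let $a$ attain $R(y)$. Put $u=\lceil R(y)/K\rceil\ge2$ and $z_i=u\lfloor y_i/u\rfloor$. Then $0\le y_i-z_i\le u-1\le R(y)/K$. Moreover,
$$\big|\lfloor y_i/u\rfloor-\lfloor a/u\rfloor\big|-16\ \le\ \frac{|y_i-a|}{u}-15\ \le\ \frac{|y_i-a|-16}{u}.$$
Hence $z/u$ has roughness at most $R(y)/u\le K$. ∎

Partition a cluster $C$ according to the neighborhoods of its vertices outside $C$. A *mark* of $C$ is any union of these parts, possibly empty. There are at most $16$ marks. A *pattern* of $C$ is a multiset of $m$ pairs $(z_i,A_i)$, where each $A_i$ is a mark and the numbers $z_i$ form a $K$-coarse multiset.

A proper coloring of $G[C]$ *fits* a pattern *with error $\eta$* if, after renumbering the colors, its $i$-th class is contained in $A_i$ and has between $z_i$ and $z_i+\eta$ vertices.

> **Algorithm 1.** *Input:* $G$, $m$, $K$. For every cluster $C$, from the leaves upwards, store pairs consisting of a pattern and an error in $\{0,\dots,n\}$.
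>
> 1. If $C$ is a leaf, store $(P,\eta)$ whenever some coloring of $C$ fits $P$ with error $\eta$.
> 2. If $C$ has children $C',C''$, consider all pairs $(P',\eta')$ and $(P'',\eta'')$ stored for them, all patterns $P$ of $C$, and all $\eta\in\{0,\dots,n\}$. Store $(P,\min\{n,\eta'+\eta''+\eta\})$ if the entries of the three patterns can be numbered so that, for every $i$:
>    - no edge joins $A'_i$ to $A''_i$;
>    - $A'_i\cup A''_i\subseteq A_i$;
>    - $z_i\le z'_i+z''_i\le z_i+\eta$.

**Lemma 2.4.** *Algorithm 1 runs in time $2^{O(\mu(K))}n^{O(1)}$. For every stored pair $(P,\eta)$ it yields a coloring that fits $P$ with error $\eta$.*

*Conversely, fix a proper $m$-coloring of $G$. For every cluster $C$, its restriction to $C$ fits a pattern stored with an error $\eta_C$ such that*
$$\eta_C\le\Big(1+\frac mK\Big)(\eta_{C'}+\eta_{C''})+\frac{R(x^C)}{K},\tag{1}$$
*where the first term is absent for a leaf. If $R(x^C)\le K$ for all clusters, then all the errors $\eta_C$ can be taken to be $0$.*

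*Proof.* A submultiset of a pattern is described by one $K$-coarse multiset for each mark. By Lemma 2.3(a), there are $2^{O(\mu(K))}n^{O(1)}$ such submultisets in total. The test in step 2 is done by dynamic programming over triples of submultisets, removing one compatible triple of entries at a time. This gives the running time.

Suppose that colorings of $C'$ and $C''$ fit $P'$ and $P''$, and unite their $i$-th classes for every $i$. The first condition in step 2 makes the result proper. The other two make it fit $P$ with the stored error.

For the converse, we always use as $A_i$ the smallest mark containing the vertices of color $i$ in the cluster. An edge between $A'_i$ and $A''_i$ would give an edge between two vertices of color $i$: replace its ends, one after the other, by vertices of color $i$ with the same outside neighborhoods. Also $A'_i\cup A''_i\subseteq A_i$, because vertices with the same neighbors outside a child have the same neighbors outside $C$.

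It remains to choose the numbers. At a leaf, apply Lemma 2.3(b) to $x^C$. At an inner cluster, let $y=z'+z''$ be the sum of the vectors chosen for the children. By induction $0\le x^C_i-y_i\le\eta_{C'}+\eta_{C''}$, so
$$R(y)\le R(x^C)+m(\eta_{C'}+\eta_{C''}).$$
Applying Lemma 2.3(b) to $y$ gives (1). If every $x^C$ has roughness at most $K$, we take $z=x^C$ throughout. ∎

### 2.4 Bounded makespan

**Theorem 2.5.** *The problem $P|G=\text{block graph},p_j=1|C_{\max}\le k$ can be solved in time $2^{O(\sqrt k)}n^{O(1)}$. An optimal schedule on identical machines can be found in time $2^{O(n^{1/3})}$. The latter time also suffices to decide whether a block graph has an equitable $m$-coloring.*

*Proof.* To decide equitable colorability, run Algorithm 1 with $K=16\lceil n/m\rceil$. By Lemmas 2.2 and 2.4, an equitable coloring exists if and only if the root stores, with error $0$, a pattern whose numbers differ by at most one. Here $\mu(K)=O(\min\{\sqrt{n/m},n^{1/3}\})$.

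Now consider the scheduling problem. If $mk<n$, the answer is negative. If $k\ge\lceil n/(m-1)\rceil$, we use Fact 1.1. Otherwise $n\le mk<2n$, and we add $mk-n$ isolated vertices. The new graph has an equitable $m$-coloring exactly when $G$ has a schedule of makespan at most $k$. This proves the first bound. Trying all values of $k$ proves the second. ∎

### 2.5 An approximation scheme

We keep the division into three cases used by Furmańczyk et al. (2022). The case that still needs work has few machines and a large makespan. There we round the patterns, in the spirit of the rounded dynamic programs of Lampis (2014). Rounding errors accumulate with the depth of the cluster tree, so we cut the tree at depth $O(\log\varepsilon^{-1})$ and handle its leaves by linear programming.

**Theorem 2.6.** *For $0<\varepsilon\le1/2$, a $(1+\varepsilon)$-approximate schedule for $P|G=\text{block graph},p_j=1|C_{\max}$ can be found in time $2^{O(\sqrt{\varepsilon^{-1}\log\varepsilon^{-1}})}n^{O(1)}$.*

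*Proof.* It suffices to obtain the ratio $1+2\varepsilon$. If $n/m<1/\varepsilon$, then the optimum is at most $2/\varepsilon+1$ by Fact 1.1, and Theorem 2.5 finds it. If $n/m\ge1/\varepsilon$ and $m>1+1/\varepsilon$, then the greedy schedule has makespan at most $n/(m-1)+1\le(1+2\varepsilon)n/m$.

Assume now that $m\le1+1/\varepsilon$. We try all $k$ between $\lceil n/m\rceil$ and $\lceil n/(m-1)\rceil$, and analyze the run in which $k$ is the optimum. After adding isolated vertices, $G$ has $mk$ vertices and an equitable $m$-coloring.

Put $s=\varepsilon k/m$, and stop splitting clusters once they have at most $\max\{s,1\}$ vertices. By Lemma 2.1(c), the resulting tree has depth
$$H=O(\log(m^2/\varepsilon))=O(\log\varepsilon^{-1}).$$
Run Algorithm 1 on this tree with $K=\lceil48(H+1)/\varepsilon\rceil$.

If $s<1$, the leaves are singletons and the algorithm is unchanged. If $s\ge1$, we modify step 1. A pair $(P,\eta)$ is stored at a leaf $C$ when the following system has a solution $\xi\ge0$:
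$$\sum_i\xi_{v,i}=1\quad(v\in C),\qquad \xi_{v,i}=0\quad(v\notin A_i),$$
$$\sum_{v\in B}\xi_{v,i}\le1\quad(B\text{ a block of }G[C]),\qquad z_i\le\sum_{v\in C}\xi_{v,i}\le z_i+\eta .$$

Every fitting coloring solves this system, so the converse part of Lemma 2.4 still holds. Apply it to the coloring from Lemma 2.2. Clusters of equal depth are disjoint, so unrolling (1) gives
$$\eta_V\le\Big(1+\frac mK\Big)^H\,\frac{16k(H+1)}K\le\varepsilon k,$$
where we used $mH\le K$. Thus the root stores a pair with all $z_i\le k$ and error at most $\varepsilon k$. Take any such pair. If $s<1$, it yields a schedule of makespan at most $(1+\varepsilon)k$.

Let $s\ge1$. Tracing the pair back to the leaves and numbering the colors consistently, we get a solution $\xi$ for each leaf. The total fractional load of each color is at most $(1+\varepsilon)k$. By the conditions on marks in step 2, any proper colorings of the leaves that respect their marks together form a proper coloring of $G$.

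Each $\xi$ can be written, in polynomial time, as a convex combination of polynomially many such colorings. Indeed, $G[C]$ is a block graph. On one block, $\xi$ is a fractional matching of all its vertices into the colors, hence a convex combination of integral matchings. Add the blocks one at a time, each sharing at most one vertex $v$ with the earlier ones. The old and the new combination both give $v$ color $i$ with weight $\xi_{v,i}$. So they can be paired greedily, separately for each color of $v$, and the number of terms is at most the sum of the two numbers of terms.

Finally, we round as in Potts (1985). Treat the coefficients of these combinations as nonnegative variables, with one equation for each leaf and one load inequality for each color. In a basic feasible solution, at most $m$ leaves have more than one positive coefficient. For every leaf choose a coloring with a positive coefficient. Each load grows by at most $ms=\varepsilon k$, so the makespan is at most $(1+2\varepsilon)k$.

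The running time is $2^{O(\sqrt K)}n^{O(1)}$, as required. ∎

### 2.6 Lower bounds

**Fact 2.7** (Chen et al., 2018; Section 2 of the arXiv version). *For every fixed $\delta>0$, a 3-SAT formula with $N$ clauses can be transformed in polynomial time into an instance of $P||C_{\max}$ with $O(N)$ jobs of positive integer sizes, $O(N)$ machines, and an integer $W=O(N^{1+\delta})$, such that makespan at most $W$ is attainable if and only if the formula is satisfiable.*

A *flower* consists of a *center* and some disjoint cliques, called *petals*, all of whose vertices are adjacent to the center.

**Theorem 2.8.** *Assume ETH and let $\delta>0$. For unit jobs on identical machines with a block conflict graph, there is no algorithm that:*

*(a) decides whether $C_{\max}\le k$ in time $2^{O(k^{1/2-\delta})}n^{O(1)}$;*

*(b) finds an optimal schedule in time $2^{O(n^{1/3-\delta})}$;*

*(c) finds a $(1+\varepsilon)$-approximate schedule, for every $\varepsilon$, in time $2^{O((1/\varepsilon)^{1/2-\delta})}n^{O(1)}$;*

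*(d) finds an optimal schedule in time $2^{o(cut(G))}n^{O(1)}$.*

*Proof.* Take the instance of Fact 2.7, with sizes $a_1,\dots,a_q$ and $m$ machines. We may assume that $\sigma=mW-\sum_ja_j\ge0$. Following Gomes et al. (2019), replace job $j$ by a flower with $a_j+1$ petals of $m-1$ vertices each. Add $\sigma$ separate cliques of $m-1$ vertices.

In a schedule, every petal uses all machines except that of its center, and every separate clique misses exactly one machine. Let $w_i$ be the sum of $a_j$ over the centers on machine $i$, plus the number of separate cliques that miss $i$. Then $\sum_iw_i=mW$, and machine $i$ receives $mW+q-w_i$ jobs.

Hence the makespan is at most $k=(m-1)W+q$ exactly when all $w_i$ equal $W$. This can be achieved if and only if the original instance has a schedule of makespan at most $W$.

We have $k=O(N^{2+\delta})$, $n=mk=O(N^{3+\delta})$ and $cut(G)=q=O(N)$. Since $(2+\delta)(\frac12-\delta)<1$ and $(3+\delta)(\frac13-\delta)<1$, each of (a), (b), (d) would solve 3-SAT in time $2^{o(N)}$. So would (c), with $\varepsilon=1/(k+1)$. ∎

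## 3 Uniform machines

### 3.1 General case

**Theorem 3.1.** *The problem $Q|G=\text{block graph},p_j=1|C_{\max}$ can be solved in time $2^{O(\sqrt n)}$.*

*Proof.* Every coloring satisfies $R(x^C)\le n$ for all clusters. So Algorithm 1 with $K=n$ stores at the root, with error $0$, the class sizes of every proper $m$-coloring. For each such multiset, give larger classes to faster machines, and return the best result. ∎

We now show that this is almost optimal. We first rewrite 3-SAT as a problem of charging edges to nodes, then lay the nodes out on a line, and finally turn the line into a sequence of machines.

#### 3.1.1 Charging edges to nodes

Take a 3-SAT formula with $N$ clauses. As in Tovey (1984), replace the occurrences of each variable by fresh copies, and link the copies by a cycle of implications. After negating some variables, each variable has exactly two positive occurrences and one negative occurrence. There are still $O(N)$ clauses, each with at most three literals.

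We build a multigraph whose nodes have *budgets*.

- A variable $x$ gives a node $x^{\mathrm{pos}}$ of budget $2$ and a node $x^{\mathrm{neg}}$ of budget $1$.
- A clause with $t$ literals gives a node of budget $t-1$.
- An occurrence of $x$ gives an edge from $x^{\mathrm{pos}}$ or $x^{\mathrm{neg}}$, according to its sign, to its clause.

In a *charging*, every edge charges $1$ to one of its ends, and every variable $x$ charges either $2$ to $x^{\mathrm{pos}}$ or $1$ to $x^{\mathrm{neg}}$. A charging is *valid* if no budget is exceeded.

**Lemma 3.2.** *A valid charging exists if and only if the formula is satisfiable. This remains true when edges are subdivided by nodes of budget $1$.*

*Proof.* Given a satisfying assignment, let each true variable $x$ charge $x^{\mathrm{neg}}$ and each false one charge $x^{\mathrm{pos}}$. Charge the edges of true literals to their variable nodes, and the other edges to their clauses. This charging is valid.

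Conversely, in a valid charging call $x$ true if it charges $x^{\mathrm{neg}}$. The variable node of a false literal has no budget left, so the edge of this literal charges its clause. Hence every clause has a true literal.

When an edge is subdivided, we can charge all edges of the new path in the direction of the old edge. Conversely, the path has more edges than inner nodes, so it must charge one of its two ends. ∎

#### 3.1.2 A layout in six pages

Consider *positions* $1,\dots,m$. For $1\le\tau<m$, *gap* $\tau$ lies between positions $\tau$ and $\tau+1$. We place the nodes in distinct gaps. An edge with ends in gaps $\ell<r$ *owns* the positions $\ell$ and $r+1$. A *page* is a set of edges in which no position is owned twice, and the intervals $[\ell,r+1]$ are pairwise nested or disjoint.

The next lemma is a variant of known book embeddings of subdivisions (Enomoto and Miyauchi, 1999; Dujmović and Wood, 2005). We prove the form that we need.

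**Lemma 3.3.** *In polynomial time one can subdivide the edges and place the nodes, with $m=O(N\log N)$, so that the edges split into six pages and every $x^{\mathrm{neg}}$ lies in the gap directly after that of $x^{\mathrm{pos}}$.*

*Proof.* Let $w=O(N)$ be the number of edges, and let $h$ be the least even integer with $2^h\ge w$. The layout consists of zones $Z_0,\dots,Z_{h+2}$, with one unused gap between consecutive zones. Zone $Z_0$ lists the pairs $x^{\mathrm{pos}},x^{\mathrm{neg}}$, and $Z_{h+2}$ lists the clauses. Every other zone contains one subdivision node of each original edge.

Let $\pi_0$ list the original edges by decreasing location of their variable ends. Number the edges $0,\dots,w-1$ by decreasing location of their clause ends. For $j=1,\dots,h$, obtain $\pi_j$ from $\pi_{j-1}$ by stably sorting on the $j$-th least significant bit. Then $\pi_h$ is sorted by number. Zone $Z_{j+1}$ lists its nodes in the order $\pi_j$ for even $j$, and in the reverse order for odd $j$.

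Between two consecutive subdivision zones, edges with the same value of the current bit reverse their relative order. So they form two families of strictly nested edges. The edges between $Z_0$ and $Z_1$ are nested, apart from shared ends, and so are those between $Z_{h+1}$ and $Z_{h+2}$. Degrees are at most three, so three strictly nested families suffice in each of these two cases.

Assign the $i$-th family between $Z_j$ and $Z_{j+1}$ to the page $(i,\,j\bmod2)$. Different families in one page use disjoint pairs of zones, and the unused gaps keep their owned positions apart. ∎

#### 3.1.3 The scheduling instance

Let $\beta(\tau)$ be the budget of the node in gap $\tau$. Put $\beta(\tau)=0$ for unused gaps and for $\tau\in\{0,m\}$. There is one machine for each position. We do not require the machines to be sorted by speed.

Consider a flower with petals of sizes $q_1,q_2,\dots\le m-1$, whose center is on machine $y$. Empty petals are allowed. The number of its jobs on machines $\tau+1,\dots,m$ is at least
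$$t(y,\tau)=\sum_l(q_l-\tau)^++\begin{cases}1,&y>\tau,\\ |\{l:q_l\ge\tau\}|,&y\le\tau.\end{cases}$$
Indeed, when $y\le\tau$, each petal can use only $\tau-1$ of the first $\tau$ machines. Equality holds for all $\tau$ at once if every petal uses the lowest-numbered machines available to it.

We say that the center *pays* $t(y,\tau)-\min_{y'}t(y',\tau)$ at gap $\tau$. We use two kinds of centers.

- An *$[a,b]$-vertex*, for $a\le b$, has two petals, of sizes $a-1$ and $b-1$. It pays $1$ at $\tau$ if $y\le\tau<a$ or $b\le\tau<y$, and nothing otherwise. That is, it pays at the gaps that separate it from $[a,b]$.
- A *heavy $p$-vertex* has three petals of size $p-1$. It pays $2$ if $y\le\tau<p$, pays $1$ if $p\le\tau<y$, and pays nothing otherwise.

The conflict graph is the disjoint union of the following parts, where every center comes with its own petals.

1. For each page, a clique of $m$ centers. Each edge of the page, with ends $\ell<r$, contributes an $[\ell+1,r]$-vertex and an $[\ell,r+1]$-vertex. Each position $p$ owned by no edge of the page contributes a $[p,p]$-vertex.
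2. For each variable $x$, two adjacent heavy $p$-vertices, where $x^{\mathrm{pos}}$ and $x^{\mathrm{neg}}$ lie in gaps $p-1$ and $p$.
3. *Plain* cliques without petals: $\beta(\tau)$ of size $\tau$ for each gap $\tau$, and one of size $m$.

This is a block graph. Define
$$T(\tau)=\beta(\tau)+\sum_{\text{flowers}}\min_yt(y,\tau)+\sum_{\text{plain }B}(|B|-\tau)^+,\qquad s_\tau=T(\tau-1)-T(\tau).$$
Then $T(0)=n$ and $T(m)=0$. We give machine $\tau$ the speed $s_\tau$.

These speeds are positive. For each flower, one schedule attains $\min_yt(y,\tau)$ for all $\tau$, with $y=a$ or $y=p$. So each flower contributes between $0$ and $3$ to $s_\tau$. At least $\beta(\tau)+1$ plain cliques have size at least $\tau$, and hence $s_\tau\ge1$. There are $O(m)$ flowers and plain cliques, so $s_\tau=O(m)$ and $n=O(m^2)$.

**Lemma 3.4.** *A schedule of makespan at most $1$ exists if and only if a valid charging exists.*

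*Proof.* Suppose that the makespan is at most $1$. The machines $\tau+1,\dots,m$ then hold at most $T(\tau)$ jobs. By the lower bounds on the flowers and plain cliques, the total payment at gap $\tau$ is at most $\beta(\tau)$.

Take an edge with ends $\ell<r$. Within its page, each position in $[\ell+1,r]$ is either unowned or owned by an edge nested inside it. These positions account for $r-\ell$ centers whose intervals lie in $[\ell+1,r]$. The edge itself contributes one more.

These $r-\ell+1$ centers form a clique, so one of them is scheduled outside $[\ell+1,r]$. It pays at gap $\ell$ or at gap $r$, and we charge the edge to that end. Edges with a common end lie in different pages, so no payment is used twice.

For each variable, at least one of its two heavy $p$-vertices is not on machine $p$. It pays $2$ at gap $p-1$ or $1$ at gap $p$, and we let the variable charge accordingly. Every node is charged at most the total payment at its gap, so the charging is valid.

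Conversely, take a valid charging, and schedule the centers as follows.

- For an edge with ends $\ell<r$, put its $[\ell+1,r]$-vertex on machine $\ell$ if it charges its left end, and on machine $r+1$ otherwise. Put its $[\ell,r+1]$-vertex on the other owned position.
- Put the center of each unowned position on that position.
- For a variable $x$, put one heavy $p$-vertex on machine $p$. Put the other on machine $p-1$ if $x$ charges $x^{\mathrm{pos}}$, and on machine $p+1$ otherwise.

Put all petals and plain cliques on the lowest-numbered available machines. The schedule is proper. The total payment at gap $\tau$ equals the charge $\gamma(\tau)\le\beta(\tau)$ there, where unused gaps have charge $0$.

Finally, for each gap $\tau$, take $\beta(\tau)-\gamma(\tau)$ plain cliques of size $\tau$ and move their jobs from machine $\tau$ to machine $\tau+1$. Now machines $\tau+1,\dots,m$ hold exactly $T(\tau)$ jobs, for every $\tau$. Hence machine $\tau$ holds exactly $s_\tau$ jobs. ∎

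**Theorem 3.5.** *Assume ETH. For unit jobs on uniform machines with a block conflict graph, there is no algorithm that:*

*(a) finds an optimal schedule in time $2^{o(\sqrt n/\log n)}$;*

*(b) decides whether $C_{\max}\le1$, when all speeds are at most $k$, in time $2^{o(k/\log k)}n^{O(1)}$;*

*(c) finds a $(1+\varepsilon)$-approximate schedule, for every $\varepsilon$, in time $2^{o(\varepsilon^{-1}/\log\varepsilon^{-1})}n^{O(1)}$.*

*Proof.* Lemmas 3.2–3.4 reduce 3-SAT with $N$ clauses, in polynomial time, to deciding whether $C_{\max}\le1$. The instance has $n=O(N^2\log^2N)$ jobs and integer speeds at most $k=O(N\log N)$. So (a) or (b) would solve 3-SAT in time $2^{o(N)}$. Any makespan greater than $1$ is at least $1+1/k$, so the same holds for (c) with $\varepsilon=1/(k+1)$. ∎

In (b) no machine may receive more than $k$ jobs. The square root in Theorem 2.5 therefore depends on the machines being identical.

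### 3.2 Bounded number of cut-vertices

Let $cut(G)\le k$, where $k\ge1$. Furmańczyk et al. (2022) try all $m^k$ assignments of the cut-vertices and complete each by a maximum flow. We keep the flow step, but use a minimum cut to decide which cut-vertices must move.

Fix one of the $O(mn)$ possible makespans $C$. Sort the machines so that the capacities $c(i)=\lfloor Cs_i\rfloor$ are non-increasing. We guess:

- an ordered partition of the cut-vertices into independent sets $U_1,\dots,U_h$, called *bundles*;
- numbers $\delta_1,\dots,\delta_{h-1}\in\{0,\dots,k\}$.

There are $2^{O(k\log k)}$ guesses. A vector $x\in\{1,\dots,m\}^h$, which puts $U_j$ on machine $x_j$, *conforms* to the guess if, for all applicable $j$,
$$x_j<x_{j+1},\qquad c(x_j)\ge|U_j|,\qquad\min\{c(x_j)-c(x_{j+1}),k\}=\delta_j .$$
It *extends* if the simplicial vertices can be added within the capacities. Every schedule of makespan at most $C$ gives a conforming vector that extends, for some guess.

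For a conforming $x$ and a block $B$, let $x(B)$ be the set of machines holding the cut-vertices of $B$. Let $q_B$ be the number of simplicial vertices of $B$. Let $c_x(i)$ be $c(i)$ minus the number of cut-vertices on machine $i$.

Consider the network in which block $B$ supplies $q_B$ units, may send one unit to each machine outside $x(B)$, and machine $i$ accepts $c_x(i)$ units. By the max-flow min-cut theorem, $x$ extends if and only if every set $S$ of machines satisfies
$$\Delta_x(S):=\sum_B\big(q_B-|S\setminus x(B)|\big)^+-\sum_{i\notin S}c_x(i)\le0 .$$
One flow computation returns either an extension or a set $S$ with $\Delta_x(S)>0$.

**Lemma 3.6.** *Let $z$ conform to a guess but not extend. In polynomial time one can either find $j$ such that $x_j<z_j$ for every conforming $x\le z$ that extends, or conclude that no such $x$ exists.*

*Proof.* Find $S$ with $\Delta_z(S)>0$. Call a machine *ordinary* if it holds no bundle. While there are $z_l\notin S$ and an ordinary $i\in S$ with $c(i)\le c(z_l)-k$, replace $i$ by $z_l$ in $S$. The first sum in $\Delta_z$ does not decrease. The second does not increase, since $|U_l|\le k$. There are at most $h$ replacements.

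Let $j$ be the least index with $z_j\notin S$, if there is one. Then
$$\text{every ordinary machine in }S\text{ has capacity greater than }c(z_j)-k.\tag{2}$$
We return $j$. If there is no such index, we report that no $x$ exists.

Suppose, for a contradiction, that a conforming $x\le z$ extends, and that either $x_j=z_j$ or $j$ does not exist. For $l=1,\dots,h$ in turn, if $x_l\ne z_l$, move $U_l$ from $z_l$ to $x_l$. At that moment $x_l$ is ordinary. Also exchange the memberships of these two machines in $S$.

Each bundle keeps its membership in $S$, and $\Delta$ changes exactly by the change in the total capacity of $S$. Thus $\Delta$ can decrease only if $z_l\notin S$, $x_l\in S$ and $c(x_l)>c(z_l)$. This requires that $j$ exists and $l>j$.

Assume that (2) holds before a move with $l>j$, and that $x_l\in S$. Then $c(x_l)>c(z_j)-k=c(x_j)-k$, so $\delta_j,\dots,\delta_{l-1}$ are all less than $k$. Both vectors conform, and therefore
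$$c(x_l)=c(x_j)-(\delta_j+\dots+\delta_{l-1})=c(z_l).$$
So $\Delta$ does not decrease.

Property (2) is also preserved. The only possible new ordinary machine in $S$ is $z_l$, and it appears only when $x_l\in S$. For $l>j$ it has the same capacity as $x_l$. For $l<j$ its capacity is at least $c(z_j)$.

At the end we have a set $S$ with $\Delta_x(S)>0$, although $x$ extends. This is a contradiction. ∎

**Theorem 3.7.** *The problem $Q|G=\text{block graph},cut(G)\le k,p_j=1|C_{\max}$ can be solved in time $2^{O(k\log k)}n^{O(1)}$.*

*Proof.* Fix $C$ and a guess. We propagate upper bounds, as is done for max-closed constraints (Jeavons and Cooper, 1995). Start with $z=(m,\dots,m)$, and maintain that $x\le z$ for every conforming $x$ that extends. Repeatedly apply the first applicable rule.

1. If $z_j\ge z_{j+1}$ or $c(z_j)<|U_j|$, decrease $z_j$ by one.
2. If $c(z_j)-c(z_{j+1})<\delta_j$, decrease $z_j$ by one.
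3. If $\delta_j<k$ and $c(z_j)-c(z_{j+1})>\delta_j$, decrease $z_{j+1}$ by one.
4. Otherwise $z$ conforms. If it extends, return the schedule. If not, use Lemma 3.6 to decrease a coordinate by one or to reject the guess.

Rule 1 clearly preserves the invariant. Rule 2 does because $c(x_j)\ge c(z_{j+1})+\delta_j>c(z_j)$. Rule 3 does because $c(x_{j+1})\ge c(z_j)-\delta_j>c(z_{j+1})$. Rule 4 does by Lemma 3.6.

We reject the guess when a coordinate reaches $0$, so there are at most $km$ rounds. Trying all guesses and all values of $C$ gives an optimal schedule in the stated time. ∎

By Theorem 2.8(d), under ETH the factor $2^{O(k\log k)}$ cannot be replaced by $2^{o(k)}$, even on identical machines.

## 4 Open problems

Our bounds leave lower-order gaps in the exponents. Can time $2^{o(\sqrt k)}n^{O(1)}$ be excluded for makespan $k$ on identical machines, and time $2^{o(\sqrt n)}$ on uniform machines? Is the logarithm in Theorem 2.6 necessary? Can the problem with $k$ cut-vertices be solved in time $2^{O(k)}n^{O(1)}$?

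It would also be useful to test whether Lemma 2.2 helps in practice. The exact algorithm of Furmańczyk et al. (2022) ran out of memory in several of their experiments, and discarding rough patterns is a natural way to shrink its tables.

## References

Baker, B. S. and Coffman, E. G. (1996). Mutual exclusion scheduling. *Theoretical Computer Science*, 162(2):225–243.

Bodlaender, H. L. and Jansen, K. (1995). Restrictions of graph partition problems. Part I. *Theoretical Computer Science*, 148(1):93–109.

Bodlaender, H. L., Jansen, K., and Woeginger, G. J. (1994). Scheduling with incompatible jobs. *Discrete Applied Mathematics*, 55(3):219–232.

Brent, R. P. (1974). The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 21(2):201–206.

Chen, L., Jansen, K., and Zhang, G. (2018). On the optimality of exact and approximation algorithms for scheduling problems. *Journal of Computer and System Sciences*, 96:1–32. arXiv:1310.0398.

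Chen, L., Tao, L., and Verschae, J. (2022). Tight running times for minimum $\ell_q$-norm load balancing: beyond exponential dependencies on $1/\epsilon$. In *SODA 2022*. arXiv:2107.06261.

Dujmović, V. and Wood, D. R. (2005). Stacks, queues and tracks: layouts of graph subdivisions. *Discrete Mathematics and Theoretical Computer Science*, 7:155–202.

Enomoto, H. and Miyauchi, M. S. (1999). Embedding graphs into a three page book with $O(M\log N)$ crossings of edges over the spine. *SIAM Journal on Discrete Mathematics*, 12(3):337–341.

Furmańczyk, H. and Mkrtchyan, V. (2020). Graph theoretic and algorithmic aspect of the equitable coloring problem in block graphs. arXiv:2009.12784.

Furmańczyk, H., Pikies, T., Sokołowska, I., and Turowski, K. (2022). Approximation algorithms for job scheduling with block-type conflict graphs. arXiv:2207.05868.

Gomes, G. de C. M., Lima, C. V. G. C., and dos Santos, V. F. (2019). Parameterized complexity of equitable coloring. *Discrete Mathematics and Theoretical Computer Science*, 21(1). arXiv:1810.13036.

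Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530.

Jeavons, P. G. and Cooper, M. C. (1995). Tractable constraints on ordered domains. *Artificial Intelligence*, 79(2):327–339.

Lampis, M. (2014). Parameterized approximation schemes using graph widths. In *ICALP 2014*. arXiv:1311.2466.

Potts, C. N. (1985). Analysis of a linear programming heuristic for scheduling unrelated parallel machines. *Discrete Applied Mathematics*, 10(2):155–164.

Tovey, C. A. (1984). A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1):85–89.
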